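# Approximating Non-Commuting Dynamic Graphs with Temporal Polynomials of an Asymmetric Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal polynomial graph neural networks (TPGNN) fit every snapshot of a dynamic graph by an order-$K$ polynomial in one learned matrix, the basis. Their approximation theorem assumes commuting snapshots and a symmetric basis, although the learned basis is generally not symmetric. We ask what the asymmetry is worth when the snapshots do not commute. Let the edge weights of a loopless undirected network vary freely for any number of steps. The network has $N$ nodes, $m$ edges, spectral radius $\rho$ and maximum degree $\Delta$. For $1\le K\le N-1$, we prove that the best basis with eigenvector condition number at most $\kappa$ explains, in the worst case, a fraction

$$\Theta\big(\min\{1,\ K/m,\ \kappa/\rho,\ \kappa^2/\Delta\}\big)$$

of the squared Frobenius norm, with absolute constants. At full order, a symmetric basis is therefore limited by the maximum degree, and an unconstrained basis only by the average degree. If $K\ge3$ and $\Delta\le N/4$, the softmax basis of TPGNN attains this rate with embedding dimension at most $K+2$. We also characterize the loopless directed networks on which an unconstrained basis approximates every weight sequence arbitrarily well.

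## 1 Introduction

The dependence among the variables of a multivariate time series changes over time. Liu et al. [1] model it by a temporal matrix polynomial

$$W^{(t)}=\sum_{k=0}^K a_k^{(t)}A^k, \tag{1}$$

in which one basis $A$ serves all time steps. They bound the error of this model when $A$ is symmetric, the target graphs commute, and $K=N-1$.

This leaves two gaps. 1) Dynamic graphs seldom commute. Two snapshots that activate different edges at the same node already fail to do so. 2) The basis of TPGNN is generally not symmetric. It is the self-adaptive matrix [2]

$$A=\operatorname{SoftMax}(\operatorname{ReLU}(EE^\top)),\qquad E\in\mathbb R^{N\times c}, \tag{2}$$

whose rows are normalized separately.

The second gap may look harmless. The targets are symmetric, and polynomials in any one matrix commute with each other. Nevertheless, asymmetry can change the result by an unbounded factor. On a star with $\Delta$ leaves whose edges switch on one at a time, a symmetric basis explains at most $2/\Delta$ of the energy. An asymmetric basis of order $\Delta$ can get arbitrarily close to one half.

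We determine the size of this effect on every network. Our contributions are as follows.

- We find the worst-case explained fraction, up to absolute constants, for every loopless undirected network, every order $K\le N-1$ and every bound on the eigenvector condition number. When the edge weights are uncorrelated in time, a semidefinite program gives the optimum for each individual sequence up to absolute constants.
- We show that the basis (2) attains the worst-case rate when $K\ge3$ and $\Delta\le N/4$, with an embedding dimension independent of $N$.
- For loopless directed networks with $m$ arcs and an unconstrained basis, we determine the worst case within a factor $1+4K/m$, and we characterize when the error can be made arbitrarily small.

## 2 Related Works

**Polynomial graph filters.** Segarra et al. [3] give conditions under which one linear map is a polynomial in a shift matrix, and they design shifts for this purpose. Universality and approximation limits of spectral networks on given graphs are studied in [4, 5, 6]. The closest result to ours is Theorem 1 of [1]. It covers only symmetric bases and commuting targets. Its lower bound on the error is always zero, because the eigenvalue $\lambda_{\max}$ in it is that of a doubly stochastic matrix. We know of no earlier matching bounds for non-commuting targets on a given network.

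**Joint diagonalization.** Fitting (1) with $K=N-1$ is a joint diagonalization problem. The guarantees in [7, 8, 9] concern families that nearly commute. Troedsson et al. [10] study the non-orthogonal objective near singular eigenvector matrices. Our families may be far from commuting, and the condition number is a parameter of the answer.

**Limits of diagonalizable algebras.** Iliev and Manivel [11] asked which commutative matrix algebras are limits of diagonalizable ones. Landsberg and Michałek [12, Proposition 6.4] proved this for the span of the identity and $N-1$ matrix units that form a Young diagram in an off-diagonal block. Our Lemma 6 allows any pattern in that block. The idea of using spare coordinates to decouple products goes back to Schönhage [13]. Our sampling step borrows the removal of overloaded nodes from the theory of sparse random graphs [14, 15].

## 3 The Approximation Framework

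### 3.1 Problem Definition

Let $H$ be a simple graph on $N\ge3$ nodes with edge set $\mathcal E$. It has $m\ge1$ edges, maximum degree $\Delta$ and adjacency spectral radius $\rho$. Throughout, $1\le K\le N-1$ and $1\le\kappa\le\infty$. We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean or spectral norm.

A *sequence on $H$* is a finite list $G=(G^{(1)},\dots,G^{(T)})$ of real symmetric matrices, not all zero, with $G^{(t)}_{ij}=0$ unless $ij\in\mathcal E$. Its energy and the share of an edge $f$ are

$$\|G\|_F^2=\sum_t\|G^{(t)}\|_F^2,\qquad w_f=\frac{2\sum_t(G_f^{(t)})^2}{\|G\|_F^2}.$$

The shares sum to one. The sequence is *uncorrelated* if $\sum_tG^{(t)}_fG^{(t)}_g=0$ for all edges $f\ne g$.

For any real $N\times N$ matrix $A$, let $\Pi$ be the Frobenius-orthogonal projector onto $\mathcal P_K(A)=\operatorname{span}\{I,A,\dots,A^K\}$. The *explained fraction* is

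$$R_K(A,G)=1-\min_a\frac{\sum_t\|G^{(t)}-W^{(t)}\|_F^2}{\|G\|_F^2}=\frac{\sum_t\|\Pi G^{(t)}\|_F^2}{\|G\|_F^2}.$$

The numerator of the error term is $T$ times the error studied in [1]. It does not change if multiples of $I$ are added to the snapshots.

Let $\operatorname{cond}(A)$ be the infimum of $\|S\|\|S^{-1}\|$ over complex matrices $S$ that diagonalize $A$, or $\infty$ if there is none. Symmetric matrices have $\operatorname{cond}(A)=1$. Define

$$R_{K,\kappa}(G)=\sup_{\operatorname{cond}(A)\le\kappa}R_K(A,G),\qquad R_{K,\kappa}(H)=\inf_{G\text{ on }H}R_{K,\kappa}(G).$$

The basis may be dense, and it is chosen after the sequence is seen.

### 3.2 Represent an Edge with a Spare Node

Our main construction attaches a spare node $z$ to an edge $ij$ and uses the matrix

$$P=(e_i+\sigma e_z)(e_j+\sigma e_z)^\top,\qquad \sigma=\pm1. \tag{3}$$

This matrix is idempotent, and a quarter of its energy lies at position $(i,j)$. Suppose that different edges use different spare nodes, and that no node plays two of the three roles $i,j,z$. Then these idempotents annihilate each other, even when many edges meet at one hub. They are therefore spectral projectors of a single basis. Each edge costs one unit of polynomial order, and overlaps between edges are paid for in the condition number.

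## 4 Theoretical Properties

All proofs are in the Appendix. The constant $c_0$ is absolute. The proofs give $c_0=10^{-7}$, which we have not optimized.

**Three graph parameters determine the worst case.**

**Theorem 1.** *Let $\Phi=\min\{1,\ K/m,\ \kappa/\rho,\ \kappa^2/\Delta\}$. Then*

$$c_0\Phi\le R_{K,\kappa}(H)\le2\Phi.$$

*The upper bound is witnessed by a sequence of at most $m$ snapshots, each a single edge with nonnegative weight.*

Theorem 1 follows from a statement about individual sequences. For $x\in[0,1]^{\mathcal E}$, let $X$ be the symmetric matrix with entries $x_{ij}$ on edges and zero elsewhere. Put

$$\mathcal X(K,\kappa)=\Big\{x\in[0,1]^{\mathcal E}:\ \sum_fx_f\le K,\ \ \|X\|\le\kappa,\ \ \max_i\sum_{f\ni i}x_f\le\kappa^2\Big\},$$

and let $\operatorname{val}(G)$ be the maximum of $\sum_fw_fx_f$ over $\mathcal X(K,\kappa)$. This is a semidefinite program.

**Theorem 2.** *Every sequence $G$ on $H$ satisfies $R_{K,\kappa}(G)\ge c_0\operatorname{val}(G)$. If $G$ is uncorrelated, then also $R_{K,\kappa}(G)\le2\operatorname{val}(G)$.*

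**The softmax basis attains the rate.** A basis of the form (2) is positive, row-stochastic and reversible. Under two conditions, these constraints cost only a constant factor.

**Theorem 3.** *Suppose $K\ge3$ and $\Delta\le N/4$. For every sequence $G$ on $H$ there is a basis $A$ of the form (2), with $c\le K+2$ and $\operatorname{cond}(A)\le\kappa$, such that*

$$R_K(A,G)\ge c_0\operatorname{val}(G)\ge c_0\Phi.$$

**The two extremes have small constants.** A directed network $\vec H$ is a set of $m\ge1$ arcs $(i,j)$ with $i\neq j$. Its sequences consist of arbitrary real matrices supported on these positions, and $R_{K,\infty}(\vec H)$ is defined as before. A set of arcs is *one-way* if no node is both a tail and a head.

**Theorem 4.** *For every undirected network $H$,*

$$\frac{K}{2(m+(\Delta+1)K)}\le R_{K,1}(H)\le\min\Big\{\frac Km,\frac2\Delta\Big\},\qquad \frac{K}{2(m+2K)}\le R_{K,\infty}(H)\le\frac Km .$$

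*For every directed network $\vec H$,*

$$\frac K{m+4K}\le R_{K,\infty}(\vec H)\le\frac Km.$$

*Moreover, $R_{K,\infty}(\vec H)=1$ if and only if $\vec H$ is one-way and $m\le K$.*

The bound $K/m$ holds for every $(K+1)$-dimensional space of matrices that contains $I$, commutative or not. On directed networks with $m\gg K$, temporal polynomials are thus asymptotically optimal in the worst case among all such linear models.

**The gain in explained energy is unbounded, but the error can at most be halved.** Every basis (2) has real eigenvalues, since it is similar to a symmetric matrix. The next statement therefore applies to it.

**Proposition 1.** *If $A$ has real eigenvalues, there is a symmetric $A'$ such that*

$$1-R_K(A',G)\le2\,(1-R_K(A,G))$$

*for every sequence $G$ on $H$. The constant $2$ cannot be lowered.*

## 5 Case Studies

Table 1 evaluates Theorem 1 at full order. Its last row passes through all three regimes as $\kappa$ grows: quadratic up to $\sqrt d$, linear up to $d$, and constant afterwards.

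Table 1: Worst-case explained fraction for $K=N-1$, up to absolute constants.

| Network | $m$ | $\rho$ | $\Delta$ | $R_{K,\kappa}(H)$ |
|---|---|---|---|---|
| $d$-regular | $Nd$ | $d$ | $d$ | $1/d$ |
| Star | $N$ | $\sqrt N$ | $N$ | $\min\{1,\kappa^2/N\}$ |
| $d$-clique and $d^2$ isolated nodes | $d^2$ | $d$ | $d$ | $\min\{1,\kappa/d\}$ |
| The same, plus a disjoint star with $d^{3/2}$ leaves | $d^2$ | $d$ | $d^{3/2}$ | $\min\{1,\kappa/d,\kappa^2/d^{3/2}\}$ |

**When asymmetry helps.** Put $p=\min\{1,K/m\}$. Since $\rho\le\Delta$, removing the constraint $\kappa=1$ improves the worst case by a factor of order $\max\{1,p\Delta\}$. To come within a constant factor of the unconstrained optimum, a condition number of order $\max\{1,p\rho,\sqrt{p\Delta}\}$ is necessary and sufficient. The gain is bounded on regular networks, and also at the order $K=2$ used in the experiments of [1]. A large gain needs both hubs and a high order.

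**Planar networks.** A planar network has $m\le3(N-1)$. By Theorem 4, an unconstrained basis of order $N-1$ explains at least a tenth of every sequence, in the sense of the supremum. For some sequences, every symmetric basis explains at most $2/\Delta$.

## 6 Conclusion

We determined, up to absolute constants, how much of a non-commuting dynamic graph on a given network a temporal matrix polynomial explains in the worst case. The order is measured against the number of edges, the condition number against the spectral radius, and its square against the maximum degree.

**Limitations and future works.** The results concern representation and say nothing about training or forecast accuracy. We do not bound the coefficients $a_k^{(t)}$, which can be large in our constructions. We do not treat freely varying self-loops. Theorem 3 leaves open $K\le2$ and $\Delta>N/4$. The hard sequences have length up to $m$, and the worst case for much shorter sequences remains open.

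## References

[1] Y. Liu, Q. Liu, J.-W. Zhang, H. Feng, Z. Wang, Z. Zhou and W. Chen. Multivariate time-series forecasting with temporal polynomial graph neural networks. *NeurIPS* (2022).

[2] Z. Wu, S. Pan, G. Long, J. Jiang and C. Zhang. Graph WaveNet for deep spatial-temporal graph modeling. *IJCAI* (2019).

[3] S. Segarra, A. G. Marques and A. Ribeiro. Optimal graph-filter design and applications to distributed linear network operators. *IEEE Trans. Signal Process.* 65 (2017).

[4] X. Wang and M. Zhang. How powerful are spectral graph neural networks. *ICML* (2022).

[5] M. Jin et al. Towards expressive spectral-temporal graph neural networks for time series forecasting. arXiv:2305.06587.

[6] A. Najafgholizadeh and M. Afsharchi. Approximation limits of spectral graph neural networks on periodic lattices. arXiv:2610.22713.

[7] K. Glashoff and M. M. Bronstein. Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135.

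[8] M. Bansil and I. Kachkovskiy. On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm. arXiv:2608.31000.

[9] H. He and D. Kressner. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.

[10] E. Troedsson, D. Falkowski, C.-F. Lidgren, H. Wendt and M. Carlsson. On joint eigen-decomposition of matrices. arXiv:2409.10292.

[11] A. Iliev and L. Manivel. Varieties of reductions for $\mathfrak{gl}_n$. arXiv:math/0501329.

[12] J. M. Landsberg and M. Michałek. Abelian tensors. arXiv:1504.03732.

[13] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10 (1981).

[14] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27 (2005).

[15] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms* 51 (2017).

[16] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press (2013).

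[17] V. G. Vizing. On an estimate of the chromatic class of a $p$-graph. *Diskret. Analiz* 3 (1964).

[18] W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.* 48 (1975).

## A Appendix

For an edge $f=ij$, write $B_f=(e_ie_j^\top+e_je_i^\top)/\sqrt2$. These matrices are orthonormal and traceless.

### A.1 Leverage Scores of a Polynomial Space

**Lemma 1.** *Let $\Pi$ project onto $\mathcal P_K(A)$.*

*(a) Any orthonormal traceless matrices $C_1,\dots,C_m$ satisfy $\sum_k\|\Pi C_k\|_F^2\le K$.*

*(b) Let $A$ be diagonalizable and put $\Omega_{ij}=\|\Pi(e_ie_j^\top)\|_F^2$. Then all row and column sums of $\Omega$ are at most $\operatorname{cond}(A)^2$, and $\|\Omega\|\le\operatorname{cond}(A)$.*

*Proof.* (a) On traceless matrices, $\Pi$ agrees with the projector onto $\mathcal P_K(A)\cap I^\perp$. That projector has trace at most $K$.

(b) Let $S$ diagonalize $A$. Write $s_k$ for the columns of $S$ and $r_k^\top$ for the rows of $S^{-1}$. Define

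$$\Psi:\mathbb C^N\to\mathbb C^{N\times N},\qquad \Psi d=S\operatorname{diag}(d)S^{-1}=\sum_kd_ks_kr_k^\top .$$

Schur's inequality [16] says that the Frobenius norm of a matrix is at least the Euclidean norm of its eigenvalue vector. Hence $\Psi^*\Psi\succeq I$, and $\Psi^+=(\Psi^*\Psi)^{-1}\Psi^*$ has norm at most one. The projector onto the range of $\Psi$ is $\tilde\Pi=\Psi\Psi^+\preceq\Psi\Psi^*$.

This range contains $\mathcal P_K(A)$. So $\Omega\le\tilde\Omega$ entrywise, where $\tilde\Omega_{ij}=\|\tilde\Pi(e_ie_j^\top)\|_F^2$. Also

$$\tilde\Omega_{ij}\le\sum_k|S_{ik}|^2|(S^{-1})_{kj}|^2 .$$

Summing over $i$ or over $j$ gives at most $\|S\|^2\|S^{-1}\|^2$.

For nonnegative unit vectors $a,b$, let $\mathcal M$ be the map $C\mapsto\operatorname{diag}(a)\,C\operatorname{diag}(b)$. Then

$$\begin{aligned}
a^\top\tilde\Omega b&=\operatorname{tr}(\mathcal M\tilde\Pi)=\operatorname{tr}(\Psi^+\mathcal M\Psi)\le\sum_k\|\mathcal M(s_kr_k^\top)\|_F\\
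&=\sum_k\|\operatorname{diag}(a)s_k\|\,\|\operatorname{diag}(b)r_k\|\\
&\le\|\operatorname{diag}(a)S\|_F\,\|S^{-1}\operatorname{diag}(b)\|_F\le\|S\|\|S^{-1}\|.
\end{aligned}$$

The norm of the nonnegative matrix $\Omega$ is attained on nonnegative vectors. Taking the infimum over $S$ finishes the proof. ∎

### A.2 Constructing the Basis

We use two facts repeatedly. First, if $A$ is diagonalizable with at most $K+1$ distinct eigenvalues, all real, then its spectral projectors lie in $\mathcal P_K(A)$ by Lagrange interpolation. Second, suppose that finitely many pairwise orthogonal nonzero matrices $P_f$ are limits of elements of $\mathcal P_K(A_n)$. The projectors onto the spans of the approximants converge, so

$$\liminf_nR_K(A_n,G)\ge\frac1{\|G\|_F^2}\sum_t\sum_f\frac{\langle G^{(t)},P_f\rangle^2}{\|P_f\|_F^2}. \tag{4}$$

**Lemma 2.** *Let $U,V\in\mathbb R^{N\times s}$ satisfy $V^\top U=I$ and $\|U\|^2,\|V\|^2\le b$. For a real diagonal $\Lambda$ and $\mu\in\mathbb R$, the matrix*

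$$A=U\Lambda V^\top+\mu(I-UV^\top)$$

*has $\operatorname{cond}(A)\le2b+1$. If $\mu=0$ and $\Lambda$ has distinct nonzero diagonal entries, then $u_kv_k^\top\in\mathcal P_s(A)$ for every pair of corresponding columns.*

*Proof.* The idempotent $I-UV^\top$ has rank $N-s$ and norm at most $b+1$. Its singular value decomposition writes it as $U_0V_0^\top$, where both factors have $N-s$ columns and squared norm at most $b+1$.

The square matrices $S=[U,U_0]$ and $S'=[V,V_0]^\top$ satisfy $SS'=I$ and $A=S\operatorname{diag}(\Lambda,\mu I)S'$. Both have squared norm at most $2b+1$. In the last claim, the matrices $u_kv_k^\top$ are spectral projectors of $A$, which has at most $s+1$ distinct eigenvalues. ∎

**Matchings.** Let $F$ be a matching with at most $K$ edges. For $f=ij\in F$, put $P_f=\frac12(e_i-e_j)(e_i-e_j)^\top$. These matrices are orthonormal, and $\langle G^{(t)},P_f\rangle=-G^{(t)}_f$. With distinct nonzero $\lambda_f$, the symmetric basis $A=\sum_f\lambda_fP_f$ satisfies

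$$R_K(A,G)\ge\tfrac12\sum_{f\in F}w_f. \tag{5}$$

**Triple systems.** A *triple system* is a set of triples $f=(i,j,z)$ with distinct edges $ij\in\mathcal E$ and distinct spare nodes $z$, such that no node occurs in two different positions. We identify a triple with its edge. The system is *$\kappa$-balanced* if there are numbers $\alpha_{ij},\alpha_{ji}\in(0,\kappa]$ for its edges such that

$$\alpha_{ij}\alpha_{ji}=1,\qquad \sum_{j:\ ij\text{ in the system}}\alpha_{ij}\le2\kappa\quad\text{for every node }i.$$

Given signs $\sigma_f$, put $u_f=e_i+\sigma_fe_z$, $v_f=e_j+\sigma_fe_z$ and $P_f=u_fv_f^\top$, as in (3). The matrices $P_f$ have disjoint supports, and

$$\|P_f\|_F^2=4,\qquad\langle G^{(t)},P_f\rangle=G^{(t)}_{ij}+\sigma_f\big(G^{(t)}_{iz}+G^{(t)}_{zj}\big). \tag{6}$$

**Lemma 3.** *Take a $\kappa$-balanced system of at most $K$ triples. Let $U$ have columns $\sqrt{\alpha_{ij}}\,u_f$ and let $V$ have columns $\sqrt{\alpha_{ji}}\,v_f$. Then $V^\top U=I$ and $\|U\|^2,\|V\|^2\le3\kappa$. Consequently, some $A$ with $\operatorname{cond}(A)\le6\kappa+1$ has every $P_f$ in $\mathcal P_K(A)$.*

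*Proof.* The definition of a triple system gives $v_f^\top u_g=\delta_{fg}$, so $V^\top U=I$. By Cauchy–Schwarz,

$$\|U\xi\|^2=\sum_i\Big(\sum_{f=(i,j,z)}\sqrt{\alpha_{ij}}\,\xi_f\Big)^2+\sum_{f=(i,j,z)}\alpha_{ij}\xi_f^2\le(2\kappa+\kappa)\|\xi\|^2 .$$

The same argument applies to $V$. Now use Lemma 2. ∎

### A.3 Sampling the Edges

**Lemma 4.** *Let $\kappa<\infty$, $x\in\mathcal X(K,\kappa)$ and $L=\lceil K/4\rceil$.*

*(a) There is a random matching with at most $L$ edges that contains each edge $f$ with probability at least $x_f/(24\kappa^2)$.*

*(b) There is a random $\kappa$-balanced system of at most $L$ triples with the following property. For each edge $f$ and each node $z\notin f$, it contains $f$ with spare node $z$ with probability at least $x_f/(540(N-2))$.*

*Proof.* (a) Activate each edge $f$ independently with probability $x_f/(12\kappa^2)$. Keep an active edge if no other active edge meets it and fewer than $L$ other edges are active. Given that $f$ is active, Markov's inequality bounds the two failure probabilities by $2/12$ and $K/(12L)\le4/12$. So $f$ is kept with conditional probability at least $1/2$.

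(b) Choose a positive Perron vector on each connected component of the support of $X$, with value $1$ at isolated nodes. This gives $a>0$ with $Xa\le\kappa a$ entrywise. Set

$$\alpha_{ij}=\min\{\kappa,\max\{1/\kappa,\ a_j/a_i\}\}.$$

Then $\alpha_{ij}\alpha_{ji}=1$ and $\alpha_{ij}\le\kappa$. Both remaining constraints of $\mathcal X(K,\kappa)$ enter in the estimate

$$\sum_jx_{ij}\alpha_{ij}\le\sum_jx_{ij}\frac{a_j}{a_i}+\frac1\kappa\sum_jx_{ij}\le2\kappa. \tag{7}$$

Activate each edge $f$ independently with probability $x_f/20$, and give it an independent uniform spare node $z_f\notin f$. Call an active edge $f$ *good* if all of the following hold:

1. Fewer than $L$ other edges are active.
2. No other active edge has spare node $z_f$.
3. At each endpoint $i$ of $f$, the sum of $\alpha_{ik}$ over the other active edges $ik$ is at most $\kappa$.

Condition on $f$ being active and on $z_f=z$. By Markov's inequality, condition 1 fails with probability at most $K/(20L)\le4/20$. Condition 2 fails with probability at most $K/(20(N-2))\le2/20$. By (7), condition 3 fails with probability at most $2/20$ at each endpoint. Hence $f$ is good with conditional probability at least $1/2$.

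Now color the nodes independently and uniformly with $1,2,3$. Keep a good edge if its endpoints have colors $1$ and $2$ and its spare node has color $3$. This has probability $2/27$. Order each kept triple by color.

The result is a system of at most $L$ triples. At an endpoint of a kept edge, the sum of the weights $\alpha$ is at most $\kappa+\kappa$, so the system is $\kappa$-balanced. The required probability is at least

$$\frac{x_f}{20(N-2)}\cdot\frac12\cdot\frac2{27}=\frac{x_f}{540(N-2)}.\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* For the upper bound, let $G$ be uncorrelated and $\operatorname{cond}(A)\le\kappa$. Expand $G^{(t)}=\sum_f\sqrt2\,G_f^{(t)}B_f$. The cross terms vanish after summing over $t$, so

$$R_K(A,G)=\sum_fw_f\|\Pi B_f\|_F^2. \tag{8}$$

Put $x_f=\frac12\|\Pi B_f\|_F^2$. Then $0\le X\le\frac12(\Omega+\Omega^\top)$ entrywise. Lemma 1 gives $x\in\mathcal X(K,\kappa)$, where only part (a) is needed if $\kappa=\infty$. Thus $R_K(A,G)\le2\operatorname{val}(G)$.

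For the lower bound, we may assume $\kappa<\infty$, because $\mathcal X(K,\infty)=\mathcal X(K,N)$. Let $x$ attain $\operatorname{val}(G)$.

If $\kappa<12$, Lemma 4(a) and (5) give a symmetric basis that explains at least $\operatorname{val}(G)/(48\cdot144)$.

If $\kappa\ge12$, put $\kappa'=\kappa/12$. Then $x/144\in\mathcal X(K,\kappa')$. Apply Lemma 4(b) to this vector, and choose the signs $\sigma_f$ independently and uniformly. Lemma 3 gives a basis with $\operatorname{cond}(A)\le6\kappa'+1\le\kappa$. By (6), the average of $\langle G^{(t)},P_f\rangle^2$ over $\sigma_f$ is at least $(G_f^{(t)})^2$. Each selected edge therefore contributes at least $w_f/8$ to (4) on average. Some outcome explains at least

$$\frac{\operatorname{val}(G)}{144\cdot540\cdot8}.\qquad∎$$

*Proof of Theorem 1.* The constant vector with entries $\Phi$ lies in $\mathcal X(K,\kappa)$. Hence $\operatorname{val}(G)\ge\Phi$ for every $G$, which gives the lower bound.

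Any probability vector $w$ on $\mathcal E$ is the share vector of the uncorrelated sequence $(\sqrt{w_f}B_f)_{f\in\mathcal E}$. We always have $\operatorname{val}(G)\le1$, and three choices of $w$ give the other terms.

- Uniform shares give $\operatorname{val}(G)\le K/m$.
- Uniform shares on the edges at a node of degree $\Delta$ give $\operatorname{val}(G)\le\kappa^2/\Delta$.
- Let $a$ be a nonnegative unit eigenvector of the adjacency matrix for $\rho$. The shares $w_{ij}=2a_ia_j/\rho$ sum to one and give $\sum_fw_fx_f=a^\top Xa/\rho\le\kappa/\rho$.

The upper bound now follows from Theorem 2. ∎

### A.5 The Softmax Basis

**Lemma 5.** *Let $\pi\in\mathbb R^N$ be positive and $D=\operatorname{diag}(\pi)$. Let $y_1,\dots,y_r$ satisfy $y_k^\top Dy_l=\delta_{kl}$ and $\pi^\top y_k=0$. Suppose that outside a set $\mathcal T$ of nodes, every $y_k$ vanishes and $\pi$ is constant. Let $\Gamma$ be the orthogonal projector onto the vectors that are constant outside $\mathcal T$, and put*

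$$Q_0=\frac{\mathbf 1\pi^\top}{\pi^\top\mathbf 1},\qquad Q_k=y_ky_k^\top D\quad(1\le k\le r).$$

*For suitable $\theta\in(0,1)$ and distinct $\lambda_k\in(0,1)$, the matrix*

$$A=(1-\theta)\Gamma+\theta\Big(Q_0+\sum_{k=1}^r\lambda_kQ_k\Big)$$

*has the form (2) with $c\le|\mathcal T|+1$, and every $Q_k$ lies in $\mathcal P_{r+2}(A)$.*

*Proof.* The matrices $Q_0,\dots,Q_r$ are mutually annihilating idempotents, and $\Gamma Q_k=Q_k\Gamma=Q_k$. So $A$ is diagonalizable. Its eigenvalues are among the $r+3$ distinct numbers $1$, $1-\theta+\theta\lambda_k$, $1-\theta$ and $0$, and each $Q_k$ is a spectral projector. Also $A\mathbf 1=\mathbf 1$, and $DA$ is symmetric.

Choose the $\lambda_k$ small enough that $C=D(Q_0+\sum_k\lambda_kQ_k)$ is entrywise positive. Let $\beta$ be its smallest entry, and set

$$M=\frac{DA}{\theta\beta}=\frac{1-\theta}{\theta\beta}D\Gamma+\frac C\beta .$$

All entries of $M$ are at least one.

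Partition the nodes into the singletons of $\mathcal T$ and, if it is nonempty, the complement of $\mathcal T$. Each $M_{ij}$ depends only on the classes of $i$ and $j$. Entries between different classes do not depend on $\theta$, while entries within a class tend to infinity as $\theta\to0$. For small $\theta$, the symmetric class-indexed matrix of the numbers $\log M_{ij}$ is therefore diagonally dominant with nonnegative entries. Hence it is a Gram matrix in dimension at most $|\mathcal T|+1$.

Give each node the vector of its class as its row of $E$. Then $(EE^\top)_{ij}=\log M_{ij}\ge0$, so ReLU has no effect. SoftMax normalizes the rows of $M$, which yields $A$. ∎

*Proof of Theorem 3.* We follow the proof of Theorem 2, again with $\kappa<\infty$. Let $\mathcal T$ consist of the nodes used by the selected matching or triple system, which has $r\le L$ members. Since $K\ge3$, we have $r+2\le K$ and $|\mathcal T|+1\le3L+1\le K+2$.

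If $\kappa<12$, apply Lemma 5 with $\pi=\mathbf 1$ and $y_f=(e_i-e_j)/\sqrt2$. The basis is symmetric and satisfies (5), so the earlier bound holds.

If $\kappa\ge12$, use the same random $\kappa'$-balanced system as before, but set every $\sigma_f=-1$. For an edge $ij$, at most $2(\Delta-1)\le(N-2)/2$ other nodes are adjacent to $i$ or $j$. For all remaining spare nodes, (6) gives $\langle G^{(t)},P_f\rangle=G_f^{(t)}$. So for some outcome, the right side of (4) is at least

$$\frac{\operatorname{val}(G)}{144\cdot540\cdot16}>c_0\operatorname{val}(G).$$

Fix this outcome. It remains to approximate its matrices $P_f$ using bases (2) with condition number at most $\kappa$.

For small $\delta>0$, let $\pi$ equal $\delta$ on first entries of triples, $1$ on spare nodes, and $1/\delta$ on all other nodes. For $f=(i,j,z)$, put

$$\hat y_f=e_i-(1+\delta)e_z+\delta e_j,\qquad\text{so that}\qquad D\hat y_f=\delta e_i-(1+\delta)e_z+e_j .$$

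Then $\pi^\top\hat y_f=0$. As $\delta\to0$, we have $\hat y_f\to u_f$ and $D\hat y_f\to v_f$. Thus the matrix $\hat Y$ with columns $\hat y_f$ satisfies $\hat Y^\top D\hat Y\to I$.

The columns $y_f$ of $\hat Y(\hat Y^\top D\hat Y)^{-1/2}$ meet the hypotheses of Lemma 5. They also satisfy $y_f\to u_f$ and $Dy_f\to v_f$. Lemma 5 therefore gives bases $A_\delta$ of the form (2) with $Q_f\in\mathcal P_K(A_\delta)$ and $Q_f\to P_f$.

To bound the condition number, let the columns of $O$ be an orthonormal basis of $\ker\Gamma$. The matrix $A_\delta$ has the form in Lemma 2, with $\mu=1-\theta$ and

$$U=\Big[(\sqrt{\alpha_{ij}}\,y_f)_f,\ \sqrt{\tfrac2N}\,\mathbf 1,\ O\Big],\qquad V=\Big[(\sqrt{\alpha_{ji}}\,Dy_f)_f,\ \sqrt{\tfrac N2}\,\frac\pi{\pi^\top\mathbf 1},\ O\Big].$$

By Lemma 3, the first blocks have squared norm at most $3\kappa'+o(1)$.

The vector $\pi/\pi^\top\mathbf 1$ tends to the uniform distribution on at least $N-2L$ nodes. We have $N-2L\ge N/2-1\ge N/4$, because $L\le(N+2)/4$ and $N\ge4$. Both middle columns therefore have squared norm at most $2+o(1)$.

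The columns of $O$ are orthogonal to all other columns of $U$ and $V$. Hence $\|U\|^2,\|V\|^2\le3\kappa'+2+o(1)$. For small $\delta$, Lemma 2 gives

$$\operatorname{cond}(A_\delta)\le6\kappa'+5+o(1)\le12\kappa'=\kappa .$$

By (4), a sufficiently small $\delta$ proves the theorem. ∎

### A.6 Proofs of Theorem 4 and Proposition 1

Without a bound on the condition number, we no longer need a private spare node for each edge.

**Lemma 6.** *Let $F$ be a one-way set of arcs on a node set $\mathcal V$, with $|F|<|\mathcal V|$. For every $\varepsilon>0$ there are vectors $u_f,v_f\in\mathbb R^{\mathcal V}$, indexed by $f=(i,j)\in F$, such that*

$$\|u_f-e_i\|<\varepsilon,\qquad\|v_f-e_j\|<\varepsilon,\qquad v_f^\top u_g\ne0\iff f=g .$$

*Proof.* We use induction on $|F|$. The empty case is trivial. Since $|F|<|\mathcal V|$, some node $z$ lies in at most one arc. Let $g=(k,l)$ be that arc, or any arc if $z$ lies in none. Fix $0<\delta<\varepsilon$ and put

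$$u_g=e_k+\delta e_z,\qquad v_g=e_l+\delta e_z .$$

Then $v_g^\top u_g>0$ and $v_g^\top e_z>0$. Every other arc $f=(i,j)$ avoids $z$. Since $F$ is one-way, it follows that $v_g^\top e_i=u_g^\top e_j=0$.

Apply the induction hypothesis to $F\setminus\{g\}$ on $\mathcal V\setminus\{z\}$ with accuracy $\eta$. Extend the resulting vectors $u'_f,v'_f$ by zero at $z$, and set

$$u_f=u_f'-\frac{v_g^\top u_f'}{v_g^\top e_z}\,e_z,\qquad v_f=v_f'-\frac{u_g^\top v_f'}{u_g^\top v_g}\,v_g .$$

Then $v_g^\top u_f=v_f^\top u_g=0$. For $f,h\ne g$, we get $v_f^\top u_h=(v_f')^\top u_h=(v_f')^\top u_h'$. With $\delta$ fixed, both corrections tend to zero as $\eta\to0$. A small enough $\eta$ completes the induction. ∎

Rescale each $v_f$ so that $v_f^\top u_f=1$, and apply Lemma 2. We obtain the following consequence.

$(*)$ If $F$ is one-way and $|F|\le K\le N-1$, there are bases $A_n$ with real eigenvalues such that every $e_ie_j^\top$ with $(i,j)\in F$ is a limit of elements of $\mathcal P_K(A_n)$.

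**Lemma 7.** *Let a random subset $\mathcal S$ of an $m$-element set contain each element with probability $1/q$. For every probability vector $w$, some possible value of $\mathcal S$ contains a set $F$ with $|F|\le K$ and $\sum_{f\in F}w_f\ge K/(m+qK)$.*

*Proof.* Let $b$ be the largest weight of a set of at most $K$ elements contained in a possible value of $\mathcal S$. Each value splits into at most $1+|\mathcal S|/K$ such sets. Taking expectations gives $1/q\le(1+m/(qK))\,b$. ∎

*Proof of Theorem 4.* For the bounds $K/m$, apply Lemma 1(a) to the sequence of all $B_f$, or of all matrix units on the arcs. The bound $2/\Delta$ is part of Theorem 1.

For the lower bounds, apply Lemma 7 to the energy shares of the given sequence, in three ways.

- Vizing's theorem [17] partitions $\mathcal E$ into $\Delta+1$ matchings. Choose one uniformly, so that $q=\Delta+1$, and use (5).
- Split the nodes uniformly at random into two sides and take the cut, so that $q=2$. Orient its edges from the first side to the second. By $(*)$ and (4), we explain half of the shares of $F$ in the limit.
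- In a directed network, take the arcs from the first side to the second, so that $q=4$. By $(*)$ and (4), we explain the full shares of $F$ in the limit.

If $\vec H$ is one-way and $m\le K$, then $(*)$ gives $R_{K,\infty}(\vec H)=1$.

Conversely, suppose $R_{K,\infty}(\vec H)=1$. The upper bound gives $m\le K$. The tuple of matrix units on the arcs is a limit of commuting tuples, so it commutes. The matrix units on arcs $(i,j)$ and $(j,k)$ do not commute, even when $k=i$. Hence $\vec H$ is one-way. ∎

*Proof of Proposition 1.* The inequality uses the standard Schur-form argument for nearly Hermitian matrices (cf. [18]). Write $A=Q(\Lambda+Z)Q^\top$, with $Q$ real orthogonal, $\Lambda$ diagonal and $Z$ strictly upper triangular. Put $A'=Q\Lambda Q^\top$.

For any polynomial $p$, the matrix $p(\Lambda+Z)$ is upper triangular with diagonal $p(\Lambda)$. The symmetric matrix $C=Q^\top G^{(t)}Q$ has half of its off-diagonal energy below the diagonal. Therefore

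$$\|G^{(t)}-p(A)\|_F^2\ge\|\operatorname{diag}(C)-p(\Lambda)\|_F^2+\tfrac12\|C-\operatorname{diag}(C)\|_F^2\ge\tfrac12\|G^{(t)}-p(A')\|_F^2 .$$

Summing over $t$ proves the inequality.

For sharpness, take the star on $N$ nodes, the order $K=N-1$, and the sequence of all $B_f$. By Theorem 2, every symmetric basis has relative error at least $1-2/(N-1)$. Orient all edges away from the center. By $(*)$ and (4), bases with real eigenvalues reach relative error below $1/2+\varepsilon$ for every $\varepsilon>0$. The ratio of these two bounds tends to $2$ as $N\to\infty$ and $\varepsilon\to0$. ∎
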